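# Generalization of Federated Adversarial Learning: A Short Proof by Comparing Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated adversarial learning trains one robust model on data held by many clients. Yang et al. (2026) bounded its generalization gap for three optimizers. Their main result is that a Moreau envelope method has a bound that does not depend on the attack radius. We give a short, self-contained proof of this theorem that never differentiates the envelope or estimates its smoothness. We subtract the inner objectives of two runs and then use the fact that the outer update is a convex combination. We also prove their SGD and zeroth-order theorems from one common inequality. All three bounds are recovered at full strength and improve by a logarithmic factor. The zeroth-order bound also loses its dependence on the finite-difference radius.

## 1. Introduction

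Federated Adversarial Learning (FAL) combines distributed training with a worst-case loss, in which each sample may be perturbed within a radius $\delta$ (Zizzo et al., 2020). Taking the worst case destroys smoothness, so the usual stability analysis of SGD acquires a term proportional to $\delta$ that does not decrease with the sample size (Xiao et al., 2022). Yang et al. (2026, Theorem 4.8) showed that their algorithm FalME avoids this term. They also analyzed federated adversarial SGD and a zeroth-order variant, FalZO.

The existing proof for FalME follows the centralized proof of Xiao et al. (2024) and treats the algorithm as inexact gradient descent on a Moreau envelope. It needs a formula for the gradient of the envelope, the sharp Lipschitz constant of that gradient, and a separate stability lemma for the inner minimizer. A decomposition of the gradient error then joins these pieces. We show that one elementary inequality can do the work of all four steps.

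- **FalME.** The inner objectives of two runs differ by an affine function and the contribution of one replaced sample. A single use of strong convexity therefore handles the change of iterate and the change of data together. The proof uses only function values (Appendix C.3).
- **FalZO.** Finite differences of the adversarial loss satisfy the same inequality as adversarial gradients. The zeroth-order theorem then follows from the SGD proof, with no Hessians, moment formulas or variance estimates (Appendix C.4).

*Table 1.* Orders of the generalization bounds for $N$ clients, $n$ samples per client, $T$ rounds and finite-difference radius $\mu$. Loss, proximal and step-size constants are omitted.

| Algorithm | Yang et al. (2026) | This paper | No longer needed |
|---|---|---|---|
| FAL | $(\frac1{nN}+\delta)\sqrt T\log T$ | $(\frac1{nN}+\delta)\sqrt T$ | Cases for client participation |
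| FalME | $(\frac1{nN}+\frac1n)\sqrt T\log T$ | $(\frac1{nN}+\frac1n)\sqrt T$ | Differentiability and smoothness of the envelope; gradient error decomposition |
| FalZO | $(\frac1{nN}+\mu+\delta)\sqrt T\log T$ | $(\frac1{nN}+\delta)\sqrt T$ | Second-order expansion; moment and variance lemmas |

## 2. Related Work

**Federated Adversarial Learning.** Zizzo et al. (2020) studied adversarial training with federated aggregation. Ding et al. (2025) analyzed its generalization under several smoothing schemes. The algorithms and the theorems reproved here are due to Yang et al. (2026).

**Stability and generalization.** The passage from stability to generalization goes back to Bousquet and Elisseeff (2002). Like the earlier proofs, we follow Hardt et al. (2016) in tracking the distance between two coupled runs. The gradient inequality behind the term $2L_z\delta$ appears in Liu et al. (2020) and Xiao et al. (2022), and our SGD proof is a condensed form of the known one. Centralized bounds without the logarithm appear in Nikolakakis et al. (2022) and Xiao et al. (2024).

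**Proximal methods.** Our perturbation inequality, Lemma B.2, is classical; see Bonnans and Shapiro (2000, Proposition 4.32). Its closest use in this area is Lei (2023, Lemma A.1), which bounds the stability of one proximal step applied to the output of a stable algorithm. Yuan and Li (2022) use stability to prove convergence of FedProx. Our observation is that this inequality, applied in every round, already gives the required exponent for FalME, so the envelope calculus can be dropped.

**Zeroth-order methods.** Nikolakakis et al. (2022) compare finite differences with gradients through a Taylor expansion. Chen et al. (2023) and Yang et al. (2026) take this route in the federated setting. Zeng et al. (2026) obtain stability with no condition on $\mu$ for smooth convex-concave problems, using smoothed surrogate losses. We compare the finite differences of the two runs directly, for a loss that need be neither smooth nor convex.

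## 3. Problem Setting

Client $i\in[N]$ holds $S_i=(z_{i,1},\dots,z_{i,n})$, with $z_{i,j}\sim\mathcal D_i$ and all samples independent. Write $S=(S_1,\dots,S_N)$. Parameters lie in $\mathbb R^d$, with Euclidean norm $\|\cdot\|$. For a continuous clean loss $g_i$, the adversarial loss is

$$f_i(w;z)=\max_{z'\in B(z)}g_i(w;z'),\qquad B(z)=\{z':\|z'-z\|_\infty\le\delta\}.$$

The empirical and population risks are

$$F_{S_i}(w)=\frac1n\sum_{j=1}^n f_i(w;z_{i,j}),\qquad F_S=\frac1N\sum_{i=1}^NF_{S_i},\qquad F(w)=\frac1N\sum_{i=1}^N\mathbb E_{z\sim\mathcal D_i}f_i(w;z).$$

We assume throughout that the expected risks exist.

### Stability and Generalization

The generalization gap of an algorithm $A$ is $\mathcal E_{gen}=\mathbb E[F(A(S))-F_S(A(S))]$. Each algorithm below starts from a point $x^1$ that does not depend on the data, and returns $x^T$ with $T\ge2$. In round $t$ the server draws a uniformly random set $\mathcal M_t$ of $M$ clients, independently of the past and of the clients' own randomness.

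The results for SGD and FalZO use the following assumption. Gradients are taken in $w$, and distances between samples are measured in the attack norm.

**Assumption 3.1.** For all clients $i$, parameters $w,\bar w$, and clean or perturbed samples $z,\bar z$:

(a) $|g_i(w;z)-g_i(\bar w;z)|\le L\|w-\bar w\|$;

(b) $\|\nabla g_i(w;z)-\nabla g_i(\bar w;z)\|\le L_w\|w-\bar w\|$;

(c) $\|\nabla g_i(w;z)-\nabla g_i(w;\bar z)\|\le L_z\|z-\bar z\|_\infty$.

Under (a), $f_i(\cdot;z)$ is a maximum of $L$-Lipschitz functions, so it is $L$-Lipschitz.

**Definition 3.2.** Fix datasets $S,\bar S$ that agree outside one position $(i_0,j_0)$. Run the algorithm on both with the same random choices, obtaining iterates $x^t$ and $\bar x^t$. Their *divergence* is $\Delta_t=\mathbb E\|x^t-\bar x^t\|$.

Every bound on $\Delta_T$ below holds for all such pairs. It therefore also holds on average over datasets and replaced positions.

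**Theorem 3.3.** *If every $f_i(\cdot;z)$ is $L$-Lipschitz and $\Delta_T\le\gamma$ for all such pairs, then $|\mathcal E_{gen}|\le L\gamma$.*

## 4. Generalization Analysis

One function describes the dependence on $T$ for all three algorithms. For $q>0$, put

$$\Lambda_T(q)=\frac{(e(T-1))^q-1}{q}=\int_0^{\log(e(T-1))}e^{qs}\,ds .$$

The integral shows that $\Lambda_T$ is increasing. The two expressions also give

$$\Lambda_T(q)\le(e(T-1))^q\log(e(T-1)),\qquad \Lambda_T(q)\le4\sqrt T\quad\text{if }q\le\tfrac12. \tag{1}$$

All proofs are in Appendices B and C.

### 4.1. SGD-based Optimization

Each selected client draws a fresh list $J_i^t$ of $b_1$ uniform indices from $[n]$. The server sets

$$w^{t+1}=w^t-\frac{\eta_1}{t}\cdot\frac1{Mb_1}\sum_{i\in\mathcal M_t}\sum_{j\in J_i^t}G_i(w^t;z_{i,j}). \tag{2}$$

For FAL, $G_i(w;z)=\nabla g_i(w;z')$, where $z'\in B(z)$ is the output of any attack, exact or approximate. We also allow convex combinations of such gradients. This covers subgradients of $f_i$, which by Danskin's theorem are convex combinations of gradients at maximizers.

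**Theorem 4.1.** *Under Assumption 3.1, for every $\eta_1>0$, FAL satisfies*

$$\Delta_T\le2\eta_1\Big(\frac L{nN}+L_z\delta\Big)\Lambda_T(\eta_1L_w).$$

**Theorem 4.2.** *If also $\eta_1\le1/(2L_w)$, then*

$$|\mathcal E_{gen}|\le8\eta_1L\Big(\frac L{nN}+L_z\delta\Big)\sqrt T.$$

*Remark 4.3.* By (1), these results imply Theorem 4.1 of Yang et al., with its explicit constants, and their Theorem 4.3. Here and below, their $\mathcal O$-notation absorbs the initial step size.

### 4.2. Moreau Envelope-based Optimization

In this subsection we assume only that every $f_i(\cdot;z)$ is $L$-Lipschitz and *$l$-weakly convex* for some $l>0$. The latter means that $f_i(\cdot;z)+\frac l2\|\cdot\|^2$ is convex. Assumption 3.1 implies this with $l=L_w$ for every $\delta$, because a maximum of convex functions is convex.

Fix $p>l$. Take $\alpha_t=\alpha_1/t$ with $0<\alpha_1\le1/p$, the range required by the FalME algorithm. Given the center $u^t$, client $i$ has the inner problem

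$$w_i^t=\arg\min_w\Big\{F_{S_i}(w)+\frac p2\|w-u^t\|^2\Big\}.$$

Let $\hat w_i^t$ be the point its solver would return if the client were selected. Assume that $\mathbb E\|\hat w_i^t-w_i^t\|\le\varepsilon$ for every dataset, client and round. The solver is otherwise arbitrary. Averaging the local steps $u^t-\alpha_tp(u^t-\hat w_i^t)$ gives

$$u^{t+1}=(1-\alpha_tp)\,u^t+\alpha_tp\cdot\frac1M\sum_{i\in\mathcal M_t}\hat w_i^t. \tag{3}$$

The output is $u^T$.

**Theorem 4.4.** *Under these conditions, FalME satisfies*

$$\Delta_T\le2\alpha_1p\Big(\frac{L}{(p-l)nN}+\varepsilon\Big)\Lambda_T\Big(\frac{\alpha_1pl}{p-l}\Big).$$

**Theorem 4.5 (main theorem).** *Let $\beta=\max\{p,\frac{pl}{p-l}\}$. If also $\alpha_1\le\frac1{2\beta}$ and $\varepsilon\le\frac{c_0}{(p-l)n}$, then*

$$|\mathcal E_{gen}|\le8\alpha_1\frac{Lp}{p-l}\Big(\frac L{nN}+\frac{c_0}n\Big)\sqrt T.$$

*Remark 4.6.* These results imply Theorems 4.6 and 4.8 of Yang et al., where $\beta$ is written $L_w$. Their update (10) is the case $\varepsilon=0$, for which the $1/n$ term disappears. Their Appendix C.4 allows $\varepsilon=\mathcal O(1/((p-l)n))$, as we do.

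Their pseudocode differs from their analysis in two ways. It omits the proximal term from the inner loop, and on this point we follow their equation (10) and their proof. It also lets each client keep its own center. Appendix C.3 proves the same bounds for that convention.

*Remark 4.7.* The form of (3) is what makes envelope smoothness unnecessary. The inner minimizer $w(u)$ is $\frac p{p-l}$-Lipschitz in the center. The triangle inequality applied to the gradient $p(u-w(u))$ gives the growth rate $p+\frac{p^2}{p-l}$. At $p=2l$ and $\alpha_1=1/(2\beta)$ this yields only $T^{3/2}$, so the gradient approach needs a sharper smoothness lemma. In (3), the term $-\alpha_tp\,u^t$ is merged with $u^t$ before norms are taken. The same triangle inequality then gives $-p+\frac{p^2}{p-l}=\frac{pl}{p-l}\le\beta$.

### 4.3. Zeroth-Order Optimization

FalZO is the update (2) with

$$G_i(w;z)=\frac1{b_2}\sum_{k=1}^{b_2}\frac{f_i(w+\mu v_{ik}^t;z)-f_i(w;z)}{\mu}\,v_{ik}^t. \tag{4}$$

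The directions are drawn independently of the data and satisfy $\|v_{ik}^t\|\le1$. This includes the unit vectors in the main text of Yang et al. and the uniform distribution on the unit ball in their appendix.

**Theorem 4.8.** *Under Assumption 3.1, for all $\eta_1,\mu>0$ and $b_2\ge1$, FalZO satisfies the stability bound of Theorem 4.1.*

**Theorem 4.9.** *If also $\eta_1\le1/(2L_w)$, then FalZO satisfies the generalization bound of Theorem 4.2.*

*Remark 4.10.* Theorem 4.10 of Yang et al. gives the bound $(e(T-1))^{a_1\eta_1}a_2\eta_1\log(e(T-1))$ for $\eta_1\le1/(2a_1)$. Their constants satisfy $a_1=(1+\sqrt{d/b_2})L_w\ge L_w$ and $a_2\ge\frac{2L}{nN}+2L_z\delta$. By (1), our results imply that theorem and their Theorem 4.11.

Their proof uses a bounded Hessian of $f_i$, which Assumption 3.1 does not provide. For example, $g(w;z)=wz$ on bounded scalar data gives $f(w;0)=\delta|w|$. Our proof avoids this step. We keep their normalization of (4); multiplying the estimator by $d$, as is also common, amounts to replacing $\eta_1$ by $d\eta_1$.

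## 5. Conclusion

The perturbation-independent bound for FalME follows from strong convexity of the inner problem and the convex-combination form of the outer step. The proof also shows why the attack radius disappears. The two inner objectives are compared at the same parameter value, so every shared sample cancels exactly, however irregular its loss. SGD and FalZO evaluate a shared sample at two different parameter values, where the attacks may differ, and both pay the same term $2L_z\delta$.

## References

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems.* Springer, 2000.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Chen, J., Chen, H., Gu, B., and Deng, H. Fine-grained theoretical analysis of federated zeroth-order optimization. *NeurIPS*, 2023.

Ding et al. How does the smoothness approximation method facilitate generalization for federated adversarial learning? *AAAI*, 2025. arXiv:2412.08282.

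Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Lei, Y. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023. arXiv:2206.07082.

Liu, C., Salzmann, M., Lin, T., Tomioka, R., and Süsstrunk, S. On the loss landscape of adversarial training: Identifying challenges and how to overcome them. *NeurIPS*, 2020.

Nikolakakis, K. E., Haddadpour, F., Kalogerias, D. S., and Karbasi, A. Black-box generalization: Stability of zeroth-order learning. *NeurIPS*, 2022. arXiv:2202.06880.

Xiao, J., Fan, Y., Sun, R., Wang, J., and Luo, Z.-Q. Stability analysis and generalization bounds of adversarial training. *NeurIPS*, 2022. arXiv:2210.00960.

Xiao, J., Zhang, J., Luo, Z.-Q., and Ozdaglar, A. Uniformly stable algorithms for adversarial training and beyond. *ICML*, 2024. arXiv:2405.01817.

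Yang, Y., Cao, C., Zhang, K., Li, H., Chen, H., and Lan, R. Towards understanding generalization of federated adversarial learning: Perspective of algorithmic stability. *ICML*, PMLR 306, 2026.

Yuan, X.-T. and Li, P. On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond. *NeurIPS*, 2022.

Zeng, S., Lei, Y., and Ying, Y. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

Zizzo, G., Rawat, A., Sinn, M., and Buesser, B. FAT: Federated adversarial training. arXiv:2012.01791, 2020.

## A. Notations

| Notation | Meaning |
|---|---|
| $(i_0,j_0)$ | the position at which $S$ and $\bar S$ may differ |
| $\bar w,\bar u,\bar z,\dots$ | the counterparts of $w,u,z,\dots$ in the run on $\bar S$ |
| $\Delta_t$ | the expected distance between the runs, with $\Delta_1=0$ |
| $\mathbf 1\{\cdot\}$ | the indicator of a condition |

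## B. Some Useful Lemmas

Both lemmas are standard, and we include their proofs.

**Lemma B.1.** *Let $q>0$ and $c\ge0$. If a nonnegative sequence satisfies $\Delta_1=0$ and $\Delta_{t+1}\le\Delta_t+(q\Delta_t+c)/t$, then $\Delta_T\le c\,\Lambda_T(q)$.*

*Proof.* The hypothesis says that $q\Delta_t+c$ grows by a factor of at most $1+q/t\le e^{q/t}$ in round $t$. Since $\sum_{t<T}1/t\le\log(e(T-1))$, we get $q\Delta_T+c\le c\,(e(T-1))^q$. ∎

**Lemma B.2.** *Let $K,\bar K:\mathbb R^d\to\mathbb R$ be $\sigma$-strongly convex, with $\sigma>0$ and minimizers $w,\bar w$. If $K-\bar K$ is $\lambda$-Lipschitz, then $\|w-\bar w\|\le\lambda/\sigma$.*

*Proof.* Put $r=\|w-\bar w\|$. For $0<s<1$, minimality and strong convexity give

$$0\le K(w+s(\bar w-w))-K(w)\le s\big[K(\bar w)-K(w)-\tfrac\sigma2(1-s)r^2\big].$$

Divide by $s$ and let $s\to0$ to get $\frac\sigma2r^2\le K(\bar w)-K(w)$. Likewise $\frac\sigma2r^2\le\bar K(w)-\bar K(\bar w)$. Adding the two inequalities gives

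$$\sigma r^2\le(K-\bar K)(\bar w)-(K-\bar K)(w)\le\lambda r. \qquad ∎$$

## C. Proofs of Main Results

### C.1. Proof of Theorem 3.3

Let $S^{ij}$ be $S$ with $z_{i,j}$ replaced by an independent copy. Then $A(S^{ij})$ has the same law as $A(S)$ and is independent of $z_{i,j}$. Hence

$$\mathcal E_{gen}=\frac1{nN}\sum_{i,j}\mathbb E\big[f_i(A(S^{ij});z_{i,j})-f_i(A(S);z_{i,j})\big].$$

Each expectation is at most $L\gamma$ in absolute value. ∎

### C.2. Proof of Theorems 4.1 and 4.2

Fix a round and a position $(i,j)$. Let $w,\bar w$ be the current iterates, and let $z,\bar z$ be the samples at that position. For all $y\in\mathbb R^d$, $z'\in B(z)$ and $\bar z'\in B(\bar z)$,

$$\|\nabla g_i(w+y;z')-\nabla g_i(\bar w+y;\bar z')\|\le R_{ij}, \tag{5}$$

where

$$R_{ij}=L_w\|w-\bar w\|+2L_z\delta+2L\,\mathbf 1\{(i,j)=(i_0,j_0)\}.$$

At the replaced position this holds because both gradients have norm at most $L$. At any other position $z=\bar z$, so $\|z'-\bar z'\|_\infty\le2\delta$ and Assumption 3.1(b) and (c) apply.

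Taking $y=0$, and convex combinations if needed, gives

$$\|G_i(w;z)-G_i(\bar w;\bar z)\|\le R_{ij}. \tag{6}$$

Among the $Mb_1$ terms of (2), the replaced position occurs $\frac MN\cdot\frac{b_1}n$ times in expectation. Therefore

$$\Delta_{t+1}\le\Delta_t+\frac{\eta_1}t\Big(L_w\Delta_t+2L_z\delta+\frac{2L}{nN}\Big).$$

Lemma B.1 gives Theorem 4.1. Theorem 4.2 follows from (1) and Theorem 3.3. ∎

### C.3. Proof of Theorems 4.4 and 4.5

**Step 1: subtract the objectives.** The inner objectives of client $i$ in the two runs are $(p-l)$-strongly convex. As a function of $w$, their difference is

$$F_{S_i}(w)-F_{\bar S_i}(w)+p\langle\bar u^t-u^t,w\rangle+\text{constant}.$$

All shared samples cancel, so $F_{S_i}-F_{\bar S_i}$ is zero for $i\ne i_0$ and is $\frac{2L}n$-Lipschitz for $i=i_0$. By Lemma B.2,

$$\|w_i^t-\bar w_i^t\|\le\frac{p\|u^t-\bar u^t\|+\frac{2L}n\mathbf 1\{i=i_0\}}{p-l}. \tag{7}$$

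**Step 2: average.** Both coefficients in (3) are nonnegative. The two solver errors add at most $2\varepsilon$ to (7) in expectation. Since $\mathcal M_t$ is uniform and independent of the clients' outputs, the average over $\mathcal M_t$ has the same expectation as the average over $[N]$. Thus

$$\Delta_{t+1}\le(1-\alpha_tp)\Delta_t+\alpha_tp\Big(\frac{p\Delta_t+\frac{2L}{nN}}{p-l}+2\varepsilon\Big)=\Delta_t+\frac{q\Delta_t+c}{t}, \tag{8}$$

where

$$q=\frac{\alpha_1pl}{p-l},\qquad c=2\alpha_1p\Big(\frac L{(p-l)nN}+\varepsilon\Big).$$

Lemma B.1 gives Theorem 4.4. If $\alpha_1\le1/(2\beta)$, then $q\le\frac12$. By (1) and Theorem 3.3, $|\mathcal E_{gen}|\le4Lc\sqrt T$, which gives Theorem 4.5. ∎

**The variant with local centers.** Suppose that client $i$ uses its own center $u_i^t$, starting from $u_i^1=u^1$. When selected, it replaces this center by $y_i^t=(1-\alpha_tp)u_i^t+\alpha_tp\,\hat w_i^t$. The server sets $u^{t+1}=\frac1M\sum_{i\in\mathcal M_t}y_i^t$.

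Put $D_t=\frac1N\sum_i\mathbb E\|u_i^t-\bar u_i^t\|$. Inequality (7) holds with the local centers in place of $u^t,\bar u^t$, so the computation in (8) gives

$$\frac1N\sum_i\mathbb E\|y_i^t-\bar y_i^t\|\le Q_t:=D_t+\frac{qD_t+c}t.$$

Hence $\Delta_{t+1}\le Q_t$ and $D_{t+1}\le\frac MNQ_t+(1-\frac MN)D_t\le Q_t$. Lemma B.1 applies to $\max\{\Delta_t,D_t\}$ and gives the same bounds. ∎

### C.4. Proof of Theorems 4.8 and 4.9

Appendix C.2 uses $G_i$ only through (6), so it suffices to prove (6) for the estimator (4). Keep the notation of C.2. Fix one direction $v$, which is shared by the two runs, and put

$$X=\big[f_i(w+\mu v;z)-f_i(w;z)\big]-\big[f_i(\bar w+\mu v;\bar z)-f_i(\bar w;\bar z)\big].$$

Choose $z'\in B(z)$ and $\bar z'\in B(\bar z)$ attaining the two maxima that enter with a plus sign, namely $f_i(w+\mu v;z)$ and $f_i(\bar w;\bar z)$. The other two maxima satisfy $f_i(w;z)\ge g_i(w;z')$ and $f_i(\bar w+\mu v;\bar z)\ge g_i(\bar w+\mu v;\bar z')$. Therefore

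$$X\le\phi(\mu v)-\phi(0),\qquad\text{where }\phi(y)=g_i(w+y;z')-g_i(\bar w+y;\bar z').$$

By (5), $\phi$ is $R_{ij}$-Lipschitz, so $X\le\mu R_{ij}$. Exchanging the two runs gives $-X\le\mu R_{ij}$.

The difference of the two estimators is an average of vectors $Xv/\mu$, each of norm at most $R_{ij}$. This proves (6), and with it both theorems. ∎
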